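# Independence Assumptions and Treewidth in Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic logic program, like a Bayesian network, obtains its answers from conditional probability tables together with an independence assumption. We determine how much of that assumption a query needs. Suppose we assume only the d-separation statements that mention at most $k$ non-evidence variables, where $k$ is at least the number of such variables in each relevant table. For every finite network structure and every query, the posterior is then entailed for all finite-valued tables if and only if the pruned moral graph of the query has treewidth less than $k$. When the treewidth is less than $k$, we bound the error of the answer by the errors in these small assumptions. Otherwise there are positive tables, over large value sets, for which the posterior can be anything in $[\varepsilon,1-\varepsilon]$. We also study the assumption of Ngo and Haddawy, which makes a variable independent of one non-descendant at a time, given its parents. Raising "one" to a linear number can still leave the answer undetermined at treewidth two. For nonrecursive function-free noisy-OR programs, a polylogarithmic number determines it up to a small additive error.

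## 1 Introduction

There are two traditional ways to give meaning to a set of probabilistic sentences. In probabilistic logic, as in the programs of Ng and Subrahmanian [12], an answer must hold in every distribution that satisfies the sentences. Bayesian networks [14] add independence assumptions, which select a single distribution. Ngo and Haddawy [13] brought the two together. They defined the models of a program by its sentences and an independence assumption, and they answered queries by constructing a network.

The sentences of such a program are small, and an expert can examine them one at a time. The full independence assumption is different: it relates each variable jointly to all of its non-descendants. The assumption printed in [13] is small, since it concerns one non-descendant at a time, but we will see that it is too weak when read literally. This raises a basic question. When does the answer computed by a network follow from small assumptions?

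We give two answers.

First, we find the exact threshold for arbitrary tables (Theorem 1). Count the non-evidence variables in each assumption, and allow at least as many as occur in a relevant table. The number needed is one more than the treewidth of the query's pruned moral graph. Treewidth is known as a measure of the cost of inference [7], and its necessity in that role rests on complexity hypotheses [5, 10]. Here it measures what must be *assumed*, and the lower bound is exact and unconditional. Below the threshold there are tables for which no sound method of reasoning gets a useful bound from the assumptions, however long it runs (Theorem 3). At the threshold, approximately true assumptions give approximately true answers (Theorem 2).

Second, we show that a combining rule can lower the requirement sharply. For a fixed nonrecursive function-free noisy-OR program, it suffices that each variable be independent, given its parents, of polylogarithmically many non-descendants at a time. This determines the probability of every conjunction up to a small additive error, whatever the treewidth (Theorem 4).

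## 2 Syntax

After grounding and the application of combining rules, a completely quantified and consistent program in the sense of [13] gives one table for each random variable. We work with this ground form and take it to be finite.

**Definition 1** *A* **ground network** *is a directed acyclic graph $G$ with a finite-valued variable $X_v$ and a table $p_v(x_v\mid x_{pa(v)})$ at each node $v$. The* **family** *of $v$ is $fam(v)=\{v\}\cup pa(v)$. The* **network distribution** *is $\mu=\prod_v p_v$. A distribution $\nu$* **has the tables** *if $\nu(x_{fam(v)})=p_v(x_v\mid x_{pa(v)})\,\nu(x_{pa(v)})$ for all $v$ and $x$.*

A set of nodes is *ancestral* if it contains the parents of its members. Its *moral graph* joins two nodes when both lie in the family of one member. A *query* consists of disjoint sets of nodes $Q\neq\emptyset$ and $E$. It asks for the distribution of $X_Q$ given the evidence $X_E$.

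**Definition 2** *The* **supporting network** *$V$ of a query is the least ancestral set containing $Q\cup E$. Take its moral graph, make $Q$ a clique, and delete $E$. The component containing $Q$ is the* **query graph** *$H$, and $W$ is its vertex set. The* **relevant nodes** *are*
$$R=\{v\in V: fam(v)\cap W\ne\emptyset\}.$$
*We put $f=\max_{v\in R}|fam(v)\setminus E|$.*

Notice that $W\subseteq R\subseteq W\cup E$. For $v\in R$, the set $fam(v)\setminus E$ is a clique of $H$. Hence $f\le tw(H)+1$, where $tw$ denotes treewidth.

**Example 1** *The* ladder *has Boolean variables $c_1,\dots,c_n,s_1,\dots,s_n$, with $n\geq4$. The coin $c_1$ is fair. The coin $c_{i+1}$ has parent $c_i$ and is fair for both values of that parent. The sums are deterministic: $s_n=c_n$, and $s_i=s_{i+1}\oplus c_i$ for $i<n$. For $Q=\{s_1\}$ and $E=\emptyset$, the query graph is a strip of triangles, so $tw(H)=2$ and $f=3$. The network's answer is $\mu(s_1=1)=1/2$.*

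## 3 Model Theory

### 3.1 The Local Assumption

**Definition 3** *A* **local model of order $k$** *is a distribution that has the tables and in which each $X_v$ is independent, given its parents, of every set of at most $k$ non-descendants of $v$.*

The assumption in Section 6.1 of [13], read literally, is the case $k=1$. If $k$ is unrestricted, as was presumably intended there, the only local model is $\mu$.

**Example 2** *In the ladder, condition $\mu$ on $s_1=0$, or on $s_1=1$. Any $n-1$ coins remain independent and fair. The non-descendants of a coin are the earlier coins, and each sum is a function of its parents. So both distributions are local models of order $n-3$.*

Thus the uniqueness theorem of [13] fails under the literal reading. No constant order repairs it, even at treewidth two.

### 3.2 Statements of Bounded Order

For disjoint sets $A,B,C$, we call $A\perp B\mid C$ a *d-separation statement* of $G$ if $C$ separates $A$ from $B$ in the moral graph of some ancestral set containing all three. Every network distribution on $G$ satisfies these conditional independencies [11].

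**Definition 4** *The* **order** *of a set of variables is the number of its members outside $E$. The order of $A\perp B\mid C$ is that of $A\cup B\cup C$. A* **$k$-model** *is a distribution that has the tables and satisfies all d-separation statements of $G$ of order at most $k$.*

**Theorem 1** *Fix $G$ and a query, and let $k\ge f$. The following are equivalent.*

1. *$tw(H)<k$.*
2. *For all finite value sets and all tables, every $k$-model $\nu$ satisfies $\nu(x_Q\mid x_E)=\mu(x_Q\mid x_E)$ whenever $\nu(x_E)>0$.*

Sections 4 and 5 prove stronger forms of the two directions.

**Example 3** *For the ladder, statements of order three determine the answer for every $n$. The two distributions of Example 2 violate one of them, namely $c_1\perp s_2\mid c_2$.*

## 4 Proof Theory

Suppose for now that all table entries are positive, and let $\nu$ be any distribution. Write
$$\Delta(A\mid C)=\mathbb E_\nu\log\frac{\nu(X_A\mid X_C)}{\mu(X_A\mid X_C)}.$$
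Thus $\Delta(v\mid pa(v))$ is the error of the table at $v$, and $\Delta(Q\mid E)$ is the error of the network's answer. The error of a statement $A\perp B\mid C$ is the conditional mutual information $I_\nu(A;B\mid C)$. It vanishes exactly when $\nu$ satisfies the statement.

**Theorem 2 (Soundness)** *Let $tw(H)<k$. There is a list $\mathcal L$ of at most $|V|(k+|E|+2)$ d-separation statements of order at most $k$, depending only on $G,Q,E$, such that for all positive tables and every distribution $\nu$,*
$$\Delta(Q\mid E)\ \le\ \sum_{v\in R}\Delta(v\mid pa(v))+\sum_{(A\perp B\mid C)\in\mathcal L}I_\nu(A;B\mid C).$$

The proof follows variable elimination. The factors produced by elimination need not be conditional probabilities, so we must say what it means for $\nu$ to agree with one. We use a product of conditionals along the border of the factor.

### 4.1 Borders

Fix an order $<$ on $V$ in which parents precede children. Write $S_{<v}$ for the members of $S$ that precede $v$.

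**Definition 5** *For $D\subseteq V$, let $var(D)=\bigcup_{v\in D}fam(v)$. The* **border** *and the* **error** *of $D$ are*
$$\partial D=E\cup\big(var(D)\cap(var(V\setminus D)\cup Q)\big),\qquad e(D)=\sum_{v\in D\cap\partial D}\Delta\big(v\mid(\partial D)_{<v}\big).$$

**Lemma 1** *Let $v\in D$, let $S\subseteq V$ contain $var(D)\cap var(V\setminus D)$, and let $B\subseteq V$ be disjoint from $var(D)\cup S$. Then $v\perp B_{<v}\mid S_{<v}$ is a d-separation statement.*

*Proof.* The nodes up to and including $v$ form an ancestral set. Consider a simple path from $v$ to $B_{<v}$ in its moral graph. The first edge lies in $fam(v)$, since $v$ has no child in this set. The last edge lies in no family of a node of $D$. So some inner vertex of the path lies in both $var(D)$ and $var(V\setminus D)$. That vertex belongs to $S_{<v}$. ∎

**Lemma 2** *Let $D_1,\dots,D_m$ be disjoint, with union $D$, and let $K=\bigcup_i\partial D_i$. Then $e(D)$ is at most $\sum_i e(D_i)$ plus the errors of $|K|$ d-separation statements that mention only variables of $K$. The statements do not depend on $\nu$ or on the tables.*

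*Proof.* The definition of the border gives three facts:

- $\partial D\subseteq K$;
- $K\cap var(D_i)\subseteq\partial D_i$;
- $K\setminus\partial D$ is disjoint from $var(V\setminus D)$, and so is contained in $D$.

For $v\in K$, put $S_v=(\partial D_i)_{<v}$ if $v\in D_i$, and $S_v=(\partial D)_{<v}$ if $v\notin D$. Lemma 1, applied to $D_i$ or to $V\setminus D$ respectively, gives the d-separation statements
$$v\perp K_{<v}\setminus S_v\mid S_v. \tag{1}$$

Define a distribution on $X_K$ by
$$\lambda(x_K)=\prod_{v\in K\cap D}\mu(x_v\mid x_{S_v})\prod_{v\in K\setminus D}\nu(x_v\mid x_{S_v}),$$
choosing undefined conditionals arbitrarily. The chain rule for relative entropy gives
$$KL(\nu_K\,\|\,\lambda)=\sum_i e(D_i)+\sum_{v\in K}I_\nu(v;K_{<v}\setminus S_v\mid S_v). \tag{2}$$

We next compute the marginal of $\lambda$ on $\partial D$. The second product in $\lambda$ depends only on $x_{\partial D}$. Let $\varphi(x_{\partial D})$ be the sum of the first product over $x_{K\setminus\partial D}$. Then
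$$\lambda(x_{\partial D})=\varphi(x_{\partial D})\prod_{v\in\partial D\setminus D}\nu(x_v\mid x_{(\partial D)_{<v}}).$$
The function $\varphi$ does not depend on $\nu$. To identify it, take $\nu=\mu$, in which case $\lambda=\mu_K$ by (1). Since $\mu$ is positive, we obtain
$$\varphi(x_{\partial D})=\prod_{v\in D\cap\partial D}\mu(x_v\mid x_{(\partial D)_{<v}}).$$
So for every $\nu$ we have $KL(\nu_{\partial D}\,\|\,\lambda_{\partial D})=e(D)$. Taking marginals does not increase relative entropy, so $e(D)$ is at most (2). ∎

### 4.2 Elimination

*Proof of Theorem 2.* To *eliminate* a vertex is to join its neighbours pairwise and delete it. Since $tw(H)<k$ and $Q$ is a clique, $|Q|\le k$, and the vertices of $W\setminus Q$ can be eliminated in turn so that each has fewer than $k$ neighbours when its turn comes.

We maintain a partition of $R$ such that, for each part $D$, the set $\partial D\setminus E$ is a clique of the current graph. Start with singletons. Every node of $V$ has a child in $V$ or lies in $Q\cup E$. So $\partial\{v\}=fam(v)\cup E$, and
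$$e(\{v\})=\Delta(v\mid pa(v))+I_\nu(v;E_{<v}\setminus pa(v)\mid pa(v)).$$
The last term is the error of a d-separation statement of order at most $f\le k$.

When $w$ is eliminated, merge the parts whose borders contain $w$, if there are any. The non-evidence variables in these borders are $w$ and some of its neighbours. So Lemma 2 uses statements of order at most $k$. The merged part contains every node whose family contains $w$. Hence $w$ is not in its border, and the invariant is preserved.

When only $Q$ remains, merge all parts, again using statements of order at most $k$. This bounds $e(R)$ by the table errors and the errors of the statements used so far.

Now put $S=\partial R=Q\cup E$. The sets $var(R)$ and $var(V\setminus R)$ meet only in $E$. Hence Lemma 1 gives $v\perp Q_{<v}\mid E_{<v}$ for each $v\in E\setminus R$. Define
$$\lambda(x_S)=\prod_{v\in S\cap R}\mu(x_v\mid x_{S_{<v}})\prod_{v\in E\setminus R}\nu(x_v\mid x_{E_{<v}}).$$
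The ratio $\lambda/\mu_S$ depends only on $x_E$. So $\lambda$ and $\mu$ give the same posterior whenever $\nu(x_E)>0$. By the chain rule,
$$\Delta(Q\mid E)\le KL(\nu_S\,\|\,\lambda)=e(R)+\sum_{v\in E\setminus R}I_\nu(v;Q_{<v}\mid E_{<v}).$$
We used $|R|$ initial statements, at most $|W|$ merges with at most $k+|E|$ statements each, and at most $|E|$ final statements. ∎

*Proof of Theorem 1, (1) implies (2).* Let $\nu$ be a $k$-model for tables that may contain zeros. Mix each table with the uniform table, giving the latter weight $t$, and call the new network distribution $\mu_t$. Each table error is at most $-\log(1-t)$, and each statement error is zero. By Theorem 2, $\mu_t(x_Q\mid x_E)\to\nu(x_Q\mid x_E)$ as $t\to0$, whenever $\nu(x_E)>0$.

A configuration of positive $\nu$-probability uses only positive table entries, so it has positive $\mu$-probability. Thus $\mu(x_E)>0$, and the same limit equals $\mu(x_Q\mid x_E)$. ∎

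## 5 Countermodel Construction

The next theorem completes the proof of Theorem 1. Its last clause shows that the failure is not special to conditional independence. The countermodels satisfy every constraint of order at most $k$ that holds for all networks on $G$.

**Theorem 3** *Let $f\le k\le tw(H)$ and $0<\varepsilon<1/2$. There are finite value sets, positive tables, an evidence value $x_E$, and an event concerning $X_Q$, such that every number in $[\varepsilon,1-\varepsilon]$ is the posterior of that event in some positive $k$-model. Each marginal of order at most $k$ of these models is a marginal of a network distribution on $G$.*

We use the following theorem of Seymour and Thomas [15]. If $tw(H)\ge k$, then $H$ has a *haven*: a map $\beta$ that assigns to each $K\subseteq W$ with $|K|\le k$ a component $\beta(K)$ of $H-K$, such that $K\subseteq K'$ implies $\beta(K')\subseteq\beta(K)$.

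Seen from $K$, our countermodel will look like the network with one table changed inside $\beta(K)$. Thus every table appears correct when it is inspected.

We first construct positive $k$-models $\nu_t$, for $0\le t\le1$, that satisfy the last clause of the theorem and depend continuously on $t$. We will have $\nu_1=\mu$, while $\nu_0$ gives a different posterior.

If $|Q|>k$ this is easy. Make all variables independent fair signs under $\mu$, and give $\nu_t$ the density $1+\frac{1-t}{2}\prod_{u\in Q}x_u$ with respect to $\mu$. Marginals of order at most $k$ are unchanged, and the variables outside $R$ stay independent of all the others. So $\nu_t$ has the tables. In Sections 5.1–5.3 we assume $|Q|\le k$.

### 5.1 The Tables

Consider the edges of the supporting network that leave a node of $W$. Their heads lie in $R$. Add an edge from each node of $Q\cup(E\cap R)$ to a new point $*$. Put a sign in $\{\pm1\}$ on each of these edges.

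The value of $v\in R$ is the tuple of signs on the $d_v$ edges leaving it, and $d_v\ge1$. Let $\sigma_v$ be the product of the signs on all edges at $v$, entering or leaving. It is a function of $X_{fam(v)}$. With $\theta=1/(2|R|)$, set
$$p_v=2^{-d_v}(1+\theta\sigma_v).$$
Nodes outside $R$ are fair signs that ignore their parents.

For $P\subseteq R$, let $\sigma_P=\prod_{v\in P}\sigma_v$. This is the product of the signs on the edges *cut* by $P$, meaning those with exactly one end in $P$. The density of $\mu$ with respect to the uniform distribution is
$$\prod_{v\in R}(1+\theta\sigma_v)=\sum_{P\subseteq R}\theta^{|P|}\sigma_P. \tag{3}$$

Let $supp(P)$ be the set of nodes of $W$ that are tails of cut edges. For $K\subseteq W$, averaging over the variables of $W\setminus K$ keeps the terms of (3) with $supp(P)\subseteq K$ and removes the others.

**Lemma 3** *If $supp(P)\subseteq K$, each component of $H-K$ is contained in $P$ or disjoint from $P$.*

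*Proof.* Let $u,u'$ be adjacent in $H-K$. No edge leaving either of them is cut. If both lie in $fam(v)$, then each belongs to $P$ exactly when $v$ does. Otherwise both lie in $Q$. Their edges to $*$ are uncut, so neither belongs to $P$. ∎

### 5.2 The Models

**Definition 6** *A set $P\subseteq R$ is* **heavy** *if $|supp(P)|\le k$ and $\beta(supp(P))\subseteq P$. The density of $\nu_t$ is obtained from (3) by multiplying each heavy term by $t$.*

The empty set is not heavy. Each nonempty $P$ cuts the edges leaving its last node, so $\sigma_P$ has mean zero under the uniform distribution. Also $\sum_{P\ne\emptyset}\theta^{|P|}\le e^{1/2}-1<1$. So $\nu_t$ is a positive probability distribution.

**Lemma 4** *Let $K\subseteq W$, $|K|\le k$, and $w\in\beta(K)$. On the variables outside $W\setminus K$, the distribution $\nu_t$ agrees with the network in which $\theta$ is replaced by $t\theta$ in the table of $w$ alone.*

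*Proof.* Changing that table multiplies by $t$ the terms of (3) with $w\in P$. Only terms with $supp(P)\subseteq K$ affect the marginal. For these, $w\in\beta(K)\subseteq\beta(supp(P))$. By Lemma 3, such a $P$ is heavy exactly when $w\in P$. ∎

So every marginal of order at most $k$ comes from a network on $G$, and all d-separation statements of that order hold.

To check the table of $v\in R$, take $K=fam(v)\setminus E$, which has at most $f\le k$ members. Then $w\ne v$, so the table is correct. Nodes outside $R$ remain independent of all the others. Hence $\nu_t$ is a $k$-model.

### 5.3 The Posterior

Let $N$ be the set of nodes of $V$ whose families meet $\beta(Q)$. An edge leaving $\beta(Q)$ has both ends in $N$. An edge leaving another component of $H-Q$ has neither end in $N$. Thus $supp(N)\subseteq Q$.

Each node of $N$ lies in $\beta(Q)$ or has a parent there. By Lemma 3, any $P$ with $supp(P)\subseteq Q$ therefore contains all of $N$ or none of it. As in Lemma 4, it is heavy exactly in the first case. Adding or removing $N$ preserves the condition $supp(P)\subseteq Q$. Consequently
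$$\nu_t(x_Q,x_E)=\big(1+t\,\theta^{|N|}\sigma_N\big)\,\nu_0(x_Q,x_E). \tag{4}$$

Since $H$ is connected, some $u\in Q$ is adjacent to $\beta(Q)$. So $u\in fam(c)$ for some $c\in N$. If $u\in N$, its edge to $*$ is cut by $N$. If $u\notin N$, its edge to $c$ is cut. In both cases $\sigma_N$ takes both signs as $x_Q$ varies with $x_E$ fixed. By (4), the posteriors of $\nu_0$ and $\nu_1$ differ for every $x_E$.

### 5.4 Amplification

*Proof of Theorem 3.* Take the family $\nu_t$ constructed in either case. Replace each value by an $M$-tuple of values, and each table by its $M$-fold product. The product $\nu_t^{\otimes M}$ has the new tables. Its marginals of order at most $k$ are marginals of product networks on $G$, so it is a positive $k$-model.

Fix an evidence value and repeat it in all $M$ coordinates. The posteriors for $t=0$ and $t=1$ are then $M$-fold products of two different distributions. By the law of large numbers, for large $M$ some event has probability at most $\varepsilon$ under the first and at least $1-\varepsilon$ under the second. Continuity in $t$ gives all intermediate values. ∎

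Before amplification, a node with $d$ children has at most $2^{d+1}$ values. An absolute bound is possible at some loss in the threshold.

**Proposition 1** *There are constants $a,b>0$ with the following property. Let $Q=\{q\}$, $E=\emptyset$, and $\tau=tw(H)\ge2$. If $f\le k\le a\tau/(f\log^b\tau)$, there are positive tables with at most eight values per variable for which two $k$-models disagree on $X_q$.*

*Proof.* Take a tree decomposition of the undirected graph underlying the supporting network, and replace each node by its family. The result is a tree decomposition of $H$. So the underlying graph has treewidth $\tau'\ge(\tau+1)/f-1$. By [6], it has a subgraph of maximum degree three and treewidth $\Omega(\tau'/\mathrm{polylog}\,\tau')$. This is at least $k$ for suitable $a,b$.

Give each node of $V\setminus\{q\}$ that has no outgoing edge in this subgraph one of its outgoing edges within $V$. The resulting graph $G'$ has out-degree at most three, and all its nodes reach $q$. Apply Sections 5.1–5.3 to $G'$, making the nodes outside $V$ independent fair signs. A network on $G'$ is also a network on $G$. Lemma 4, with $K$ a family of $G$, verifies the tables with respect to $G$. ∎

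We do not know the threshold when all variables must be Boolean.

## 6 Combining Rules

We return to the local assumption. A program with a combining rule can have large families and large treewidth, but its tables are special.

**Definition 7** *Fix a finite set $\mathcal A\subset(0,1]$. A* **noisy-OR network of depth $d$** *has Boolean variables in layers $1,\dots,d$. Each variable has a list of rules. Rule $i$ has a probability $\alpha_i\in\mathcal A$ and a body, which is a possibly empty conjunction of literals from lower layers. The variable is false with probability $\prod(1-\alpha_i)$, taken over its rules with true bodies. The* **size** *is the total number of variables, rules and body literals.*

A fixed nonrecursive function-free program with Boolean predicates and the noisy-OR rule gives such networks. The depth and $\mathcal A$ are fixed, and the size is polynomial in the number of constants.

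**Theorem 4** *For all $d$ and $\mathcal A$ there is a constant $C$ such that the following holds for every noisy-OR network of depth $d$ and size $n\ge2$, and every $0<\varepsilon\le1/2$. Each local model of order $\lceil\log_2(n/\varepsilon)\rceil^{C}$ gives each conjunction of literals a probability within $\varepsilon$ of its probability under $\mu$.*

Logarithmic order is necessary. The parity of $m$ fair roots has a network of depth two and size $O(m2^m)$, and conditioning on that parity gives a local model of order $m-2$.

Circuits below have NOT gates and unbounded fan-in AND and OR gates. We use two results about random bits.

- **Braverman [3].** For each depth there is a constant $a$ with the following property. If bits are uniform and $r$-wise independent, with $r\ge(\log(s/\delta))^a$, then every circuit of that depth and size $s$ has an acceptance probability within $\delta$ of its value on independent uniform bits.
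- **Alon, Goldreich and Mansour [1].** Suppose every nonempty parity of at most $r$ out of $m$ bits has bias at most $\delta$. Then the distribution is within total variation distance $m^r\delta$ of a uniform $r$-wise independent one.

*Proof of Theorem 4.* Put $L=\lceil\log_2(n/\varepsilon)\rceil\ge2$. Each constant below depends only on $d$, $\mathcal A$, and earlier constants.

*Reconstructing the noise.* To sample $\mu$, draw an independent uniform $U_i\in[0,1]$ for each rule. Make $v$ true when one of its rules has a true body and $U_i<\alpha_i$.

We attach such numbers to a local model $\nu$ as well. Given $X$, draw the numbers of each $v$, independently for different $v$, from the uniform distribution conditioned on producing $X_v$ from $X_{pa(v)}$. Since $\nu$ has the tables, this is almost surely well defined, and each $U_i$ is uniform.

Let $S$ be a finite nonempty set of binary digits of these numbers. Let $\chi_S\in\{\pm1\}$ be their parity, and let $V(S)$ be the set of variables whose rules own them. Then
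$$\mathbb E[\chi_S\mid X]=\prod_{v\in V(S)}g_v(X_v,X_{pa(v)}),\qquad |g_v|\le1,\qquad\sum_{x_v}p_v\,g_v=0. \tag{5}$$

Given the parents and $X_v=0$, the numbers of $v$ are independent, and the law of each depends only on its own body. So in this case $g_v=\gamma_v$, where $\gamma_v$ depends only on the bodies of the rules that own digits of $S$. By (5), when $X_v=1$ we have $g_v=-\gamma_v(1-p)/p$, with $p=p_v(1\mid X_{pa(v)})$.

Let $\alpha=\min\mathcal A$. If at least $t$ bodies of $v$ are true, then $(1-p)/p\le(1-\alpha)^t/\alpha$. Otherwise $p$ is determined by the number of true bodies of each probability, and these numbers are below $t$. The test "at least $j$ of these bodies are true" is a constant-depth circuit of size $n^{O(j)}$. Splitting by the truth values of these tests, for $j\le t$, and of the bodies just mentioned gives the following fact.

> (∗) Fix the values of the variables in $V(S)$. Up to error $|S|(1-\alpha)^t/\alpha$, the product of any subset of the $g_v$ is a linear combination of at most $2^{|S|(1+t|\mathcal A|)}$ circuits in their parents. The coefficients lie in $[-1,1]$. The circuits have constant depth and size $2^{\mathrm{poly}(|S|,t,L)}$.

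*Induction on layers.* We prove the following for $j=0,\dots,d$. For every $c$ there is a $c'$ such that, for every local model $\nu$ of order $L^{c'}$ and every circuit $F$ of depth at most $c$ and size at most $2^{L^c}$ on layers at most $j$:

- **(a)** $|\mathbb E_\nu F-\mathbb E_\mu F|\le2^{-L^c}$.
- **(b)** $|\mathbb E_\nu[hF]|\le2^{-L^c}$ for every function $h$ of $X$ with $|h|\le1$ that is orthogonal, under $\nu$, to all functions of at most $L^{c'}$ variables from layers at most $j$.

For $j=0$ the circuit is constant, and both claims hold.

Let $j\ge1$. Since $\mathbb E_\nu h=0$, the measure $(1+h)\nu$ is a probability distribution. Keep the first $B=L^{c_1}$ digits of each $U_i$. They decide all comparisons $U_i<\alpha_i$, except with probability at most $2n2^{-B}$ under each of $\mu$, $\nu$ and $(1+h)\nu$. Choose $c_1$ so that this is at most $2^{-L^c}/8$. Outside this event, $F(X)$ is computed from the digits by a circuit of constant depth and size $2^{L^{O(1)}}$.

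Apply the two cited results to the digits under $\nu$ and under $(1+h)\nu$. They give constants $c_2,c_3$ such that (a) and (b) follow from
$$|\mathbb E_\nu\chi_S|\le2^{-L^{c_3}}\quad\text{and}\quad|\mathbb E_\nu[h\chi_S]|\le2^{-L^{c_3}}\qquad\text{for }1\le|S|\le L^{c_2}. \tag{6}$$

For the second bound, use (5) and split by the values $y$ of the variables in $V(S)$:
$$\mathbb E_\nu[h\chi_S]=\sum_y\mathbb E_\nu[h\,1_y\,G_y].$$
Here $G_y$ is the product of the $g_v$ with those values fixed, and it depends only on layers below $j$. The function $h1_y$ is orthogonal to all functions of at most $L^{c'}-|S|$ variables from those layers. Apply (∗) with $t$ a sufficiently large power of $L$. Up to error $2^{-L^{c_3}}/2$, this leaves $2^{L^{O(1)}}$ terms. Claim (b) for $j-1$, used with a sufficiently large constant, bounds their sum by $2^{-L^{c_3}}/2$ once $c'$ is large enough.

For the first bound, choose $v\in V(S)$ in the highest layer that occurs, say layer $i$. Split by the values $y$ of the other variables in $V(S)$, all of which are non-descendants of $v$. By (5) and the local assumption, $g_v1_y$ is orthogonal to all functions of at most $L^{c'}-|S|$ variables from layers below $i$. The remaining product depends only on those layers. Apply (∗) and claim (b) for $i-1$ in the same way.

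This proves (6). Claim (a) with $j=d$ and $c=2$ gives the theorem. ∎

## 7 Related Work

Variable elimination computes posteriors in time exponential in the treewidth [7]. Chandrasekaran, Srebro and Harsha [5] and Kwisthout, Bodlaender and van der Gaag [10] show, under complexity hypotheses, that large treewidth prevents efficient inference for arbitrary tables. These works take the network distribution as given. Theorem 1 concerns the premises that justify its answers, and makes no claim about running time. The expression of a factor as a product of conditionals, used in Lemma 2, follows an idea of Tian and Pearl [16].

The closest analogues of Theorem 1 concern local consistency. Atserias, Bulatov and Dalmau [2] characterize by treewidth the structures for which $k$-consistency decides constraint satisfaction. Wainwright and Jordan [18] relate treewidth to the exactness of local relaxations of the marginal polytope. Our parity tables descend from the constructions of Tseitin [17] and of Cai, Fürer and Immerman [4], and parity constraints on graphs of large treewidth also appear in [2]. In the work on local consistency, the obstruction is a system of local solutions with no global solution. Our obstruction is a true joint distribution, which has the prescribed tables and satisfies the nonlinear independence constraints exactly.

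Independence statements of bounded size have been studied as input to structure learning, for example by Kocaoglu [8] and by Korhonen, Fomin and Parviainen [9]. They ask what such statements reveal about an unknown graph. We fix the graph and the tables and ask what the statements entail about a probability.

When only the roots are random, Theorem 4 is essentially Braverman's theorem [3]. The new step is needed for random inner nodes. The noise reconstructed at one such node depends on all of its parents, so the local assumption does not directly make it independent of the noise at another node. The induction in Section 6 recovers that independence approximately.
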